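\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Dd}{\mathcal D}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Poi}{\operatorname{Poi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Statistical Cost of Weighted Attention\\ on Tables with Tied Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tabular foundation model can use sample weights by multiplying its attention coefficients by them. \citet{xia} proved that such a model attains the minimax rate for H\"older regression when the weights are bounded and the covariates have a density bounded above and below. We study how far this optimality extends when covariates may be tied, as categorical and rounded columns are. A Transformer that receives weights only through attention, and has no row identifiers, cannot tell one heavy row from many light copies. We derive the resulting lower bounds, which hold for every network size and pretraining scheme. If weights can be as large as a power of the context size $n$, the model cannot adapt jointly to smoothness and weight size, although hold-out validation can. If weights have a bounded conditional $p$th moment, $p\ge2$, the worst-case cost of choosing among $K\le n^{1-1/p}$ regression functions rises from $(\log K)/n$ to $K^{1/(p-1)}/n$. For univariate functions of bounded variation and $p=2$, the rate deteriorates from $n^{-2/3}$ to $n^{-1/2}$. The last two bounds are sharp among learners with the same invariance, and the first is sharp up to a logarithm. Separately, under the assumptions of Xia et al., we show that normalizing the training loss over $m$ queries has worst-case cost of exact order $m^{-2}$, improving their $m^{-1}$.
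\end{abstract}

\section{Introduction}

Tables that carry sample weights often have categorical or rounded columns. Several rows may then share the same covariates and response. Their total weight determines their contribution to the weighted loss, while their number determines how reliable that contribution is. Two examples show why a learner needs both.

\begin{example}[Prediction for small areas]\label{ex:area}
A survey records a region and a binary response, with inverse probability weights. The weighted response rates vary between regions. If each rate rests on many lightly weighted respondents, the variation is real. If it rests on a few heavily weighted respondents, it may be noise, and the regions should be pooled.
\end{example}

\begin{example}[Rare claims]\label{ex:claim}
One rating class in a weighted insurance sample has a large total weight of claims. This may reflect many claims and a high risk. It may also reflect a single claim that had a small probability of being sampled.
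\end{example}

\citet{xia} adapt tabular foundation models to weighted data through \emph{weighted attention}, which multiplies the attention paid to each context row by its weight. They prove that a pretrained Transformer of this form attains the rate $n^{-2s/(2s+d)}$ for $s$-smooth regression in $d$ covariates. In their setting, therefore, no estimator has a better worst-case rate. That setting has a fixed smoothness, a fixed bound on the weights, and a covariate density bounded above and below. A general-purpose model should also handle tied covariates, weights of unknown size, and regression functions of unknown structure.

We show that no increase in network size or pretraining can extend the guarantee that far. The reason is that weighted attention gives the same output after identical rows are merged and their weights added. We call learners with this invariance \emph{merging learners}. The paper makes three contributions.

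First, we prove that merging learners cannot adapt on tied covariates. We mix a rough H\"older family having weights in $[1,2]$ with a smoother family having weights in $[1,n^b]$, where $0<b<1$. Hold-out validation attains the rate appropriate to each family. On a suitable task distribution, every merging learner pays, up to a logarithm, for the lower smoothness and the larger weights together, although no task has both.

Second, we find exact rates when the covariate distribution is arbitrary and the weights are at least one and have a bounded conditional $p$th moment, $p\ge2$. We determine the worst-case cost of choosing among $K$ regression functions for all $2\le K\le e^n$. For $p=2$ and $K\le\sqrt n$, it is $K/n$ for merging learners and $(\log K)/n$ for unrestricted ones. For univariate functions of bounded variation, merging learners attain the rate $n^{-2/3}$ if and only if $p\ge3$, whereas two moments suffice for unrestricted learners.

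Third, we return to the assumptions of \citet{xia} and determine the cost of their normalized training loss. Its worst-case order is $m^{-2}$ for $m$ queries per task. When the other errors are of minimax order, about $n^{s/(2s+d)}$ queries are necessary and sufficient. This is the square root of their requirement.

\subsection{Related work}

Minimax guarantees for unweighted in-context regression were obtained by \citet{kim} and \citet{ching}, and adaptation to task difficulty by \citet{ma}. \citet{xia} give the weighted guarantee from which we start. The description of attention as a map on measures is well established; see \citet{furuya}. \citet{liu} study the harm that repeated measurements do to tabular foundation models. We are not aware of an earlier minimax separation between weighted attention and learners that see individual weights.

The closest statistical results concern least squares with heavy-tailed errors. \citet{han} identify a term $n^{-(1-1/p)}$ in its squared error, and \citet{kuchi} allow the errors to depend on the covariates. Those results concern one estimator, whose weakness can be removed by changing the loss. Our lower bounds cover every function of the weighted empirical measure, including every weighted M-estimator. The benchmark $(\log K)/n$ is the classical selection rate \citep{tsybakov}. The rates $n^{-2/3}$ and $n^{-1/2}$ are the classical nonlinear and linear rates for bounded variation \citep{mammen,donoho}.

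Several ideas are borrowed. Our first construction uses the fact that one distribution can be both mixed Poisson and compound Poisson \citep{feller}. Its conclusion resembles the impossibility of regularizing without knowing the noise level \citep{bak}. Our robust selection rule follows \citet{audibert} and \citet{baraud}. Weight trimming is standard \citep{ionides}, as is the $O(1/m)$ bias of self-normalized averages \citep{agapiou}.

\subsection{Outline}

Section~\ref{sec:method} defines the learners and the hard tasks. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the supplementary material that follows.

\section{Methodology}\label{sec:method}

A task is a law $P$ of $(X,Y,W)$ with $X\in[0,1]^d$, bounded $Y$, and positive integrable $W$. Its target and its norm are
\[
m_P(x)=\frac{\E_P(WY\mid X=x)}{\E_P(W\mid X=x)},\qquad
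\|g\|_P^2=\frac{\E_P\{Wg(X)^2\}}{\E_PW}.
\]
The context $\Dd_n=(X_i,Y_i,W_i)_{i=1}^n$ consists of independent draws from $P$. A learner $f$ has risk
\[
\Risk_n(f,P)=\E\|f(\Dd_n,\cdot)-m_P\|_P^2 .
\]
For a task distribution $\Pi$, let $\Risk_n(f,\Pi)$ be the average over $P\sim\Pi$. This is the excess risk used by \citet{xia}. Learners may use randomness that is independent of the evaluation task, such as pretraining data.

\subsection{Model architecture}

Define the weighted empirical measure and its normalization by
\[
\mu_n=\sum_{i=1}^nW_i\delta_{(X_i,Y_i)},\qquad \bar\mu_n=\mu_n\Big/\sum_{i=1}^nW_i .
\]
A learner is \emph{merging} if it depends on the context only through $n$ and $\bar\mu_n$.

By a \emph{weighted-attention Transformer} we mean a network of the following form. Each context row starts from a common function of $(X_i,Y_i)$, and the query starts from a function of its covariates. Row-wise operations are arbitrary and are shared by the context rows. Rows interact only through heads that return
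\begin{equation}\label{eq:att}
\frac{\sum_{i=1}^nW_i\exp(q^\top k_i)v_i}{\sum_{i=1}^nW_i\exp(q^\top k_i)} .
\end{equation}
Here $k_i,v_i$ are computed from the state of context row $i$, and $q$ from the state of the receiving row. The prediction is read from the final query state. This covers the architecture analyzed by \citet{xia}. It also allows multiple heads, layer normalization, attention between the columns of a row, and parameters that depend on $n$.

\begin{proposition}\label{prop:merge}
Every weighted-attention Transformer is a merging learner.
\end{proposition}

\subsection{Weighted task construction}\label{sec:tasks}

Our hard tasks share one template. Let $\gamma=1/300$, and let $x_0$ be the origin. Let $\nu$ be a measure on triples $(x,y,w)$ with $x\ne x_0$ and total mass $|\nu|\le\gamma n$. For $\omega\in[1,2]$, put
\begin{equation}\label{eq:pad}
P_{\nu,\omega}=\nu/n+(1-|\nu|/n)\,\delta_{(x_0,0,\omega)} .
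\end{equation}
Thus $\nu$ gives the expected numbers of informative rows, and the other rows are padding. We draw $\log_2\omega$ uniformly from $[0,1]$, once per task and independently of $\nu$. This prevents the learner from counting the informative rows by subtraction from $n$.

\paragraph{Resampled tasks.} These formalize Example~\ref{ex:area}. One task has no signal and produces a small number of heavy rows. A second, random task takes such a small sample as its population and draws many rows of weight one from it. The noise of the first task is the signal of the second, and their merged contexts have nearly the same law.

\paragraph{Spike tasks.} These formalize Example~\ref{ex:claim}. Take positive integers $k,J,\lambda$ with
\begin{equation}\label{eq:spike}
\lambda^{p-1}\le J,\qquad 4kJ\lambda\le\gamma n .
\end{equation}
Choose interior points $x_{lj}$, for $l\le k$ and $j\le J$, with distinct first coordinates. For each block $l$, independently draw a fair bit $\sigma_l$, a uniform index $j_l\le J$, and a weight $t_l$ from $\Poi(\lambda)$ conditioned on $[1,2\lambda-1]$. Call $x_{lj}$ a spike if $\sigma_l=1$ and $j=j_l$. The part of $\nu$ at $x=x_{lj}$ is
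\[
\begin{cases}
\lambda\delta_{(x,0,1)}+\lambda\delta_{(x,1,1)}&\text{at a spike},\\
\lambda\delta_{(x,0,1)}+J^{-1}\delta_{(x,1,t_l)}+J^{-1}\delta_{(x,-1,t_l)}&\text{otherwise}.
\end{cases}
\]
Write $\Pi_{k,J,\lambda}$ for the resulting task distribution. The target is $1/2$ at spikes and zero at the other support points. We extend it to equal $1/2$ on a narrow slab, in the first coordinate, around each spike and zero elsewhere. There are $(J+1)^k$ possible targets.

In each spike task, $W\ge1$ is a function of $(X,Y)$. It is therefore the exact inverse probability weight for complete cases from the population proportional to $W\,dP$, observed with probability $1/W$.

\subsection{Comparison methods}

For a class $\Gg$ of functions into $[-1,1]$, \emph{weighted least squares} minimizes $\sum_iW_i\{Y_i-g(X_i)\}^2$ over $\Gg$, with a fixed rule for choosing among minimizers. It is a merging learner.

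Three other methods use individual rows. \emph{Hold-out validation} fits candidates on half of the rows and chooses between them by weighted least squares on the other half. \emph{Trimming} replaces $W_i$ by $\min(W_i,\tau)$ before fitting. \emph{Robust selection}, for finite $\Gg$, minimizes $\max_{g\in\Gg}T(f,g)$ over $f\in\Gg$, where
\begin{equation}\label{eq:robust}
T(f,g)=\sum_{i=1}^n\psi\Bigl(\alpha W_i\bigl[\{Y_i-f(X_i)\}^2-\{Y_i-g(X_i)\}^2\bigr]\Bigr),
\end{equation}
$\psi$ clips its argument to $[-1,1]$, and $\alpha>0$ is a constant.

\section{Theoretical properties}\label{sec:theory}

Let $\Hh^s$ be the unit H\"older ball on $[0,1]^d$. Its members have derivatives of orders up to $\lceil s\rceil-1$ bounded by one, and those of the highest order are $(s-\lceil s\rceil+1)$-H\"older with constant one. We write $m_P\in\Gg$ when a version of $m_P$ belongs to $\Gg$.

\medskip
\noindent\textbf{Assumption 1:} $|Y|\le1$ and $W\ge1$. The distribution of $X$ is arbitrary.

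\noindent\textbf{Assumption 2:} $W\le B$.

\noindent\textbf{Assumption 3:} For fixed $p\ge2$ and $A\ge3$, $\E_P(W^p\mid X)\le A^p$.
\medskip

Inverse probability weights always satisfy $W\ge1$. Let $\mathcal P(s,B)$ contain the tasks that satisfy Assumptions~1 and~2 and have $m_P\in\Hh^s$. Let $\mathcal Q(\Gg)$ contain those that satisfy Assumptions~1 and~3 and have $m_P\in\Gg$. Write $R_n^{\rm all}(\Gg)$ and $R_n^{\rm mer}(\Gg)$ for the minimax risks over $\mathcal Q(\Gg)$ among all learners and among merging learners. Constants $c,C$, and those implicit in $\asymp$, depend only on fixed parameters and never on $n$, $K$, or $m$.

\begin{theorem}[Adaptation]\label{thm:adapt}
Fix $0<s_1<s_2$ and $0<b<1$, and put $B=n^b$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] There is a task distribution $\Pi$ on $\mathcal P(s_1,2)\cup\mathcal P(s_2,B)$ such that every merging learner satisfies
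\[
\Risk_n(f,\Pi)\ge c\,(B/n)^{2s_1/(2s_1+d)}(\log n)^{-d/(2s_1+d)} .
\]
In every task drawn from $\Pi$, $W$ is independent of $Y$ given $X$.
\item[(ii)] Some merging learner has risk at most $C(B/n)^{2s_1/(2s_1+d)}$ on both families.
\item[(iii)] A single hold-out learner has risk at most $Cn^{-2s_1/(2s_1+d)}$ on $\mathcal P(s_1,2)$ and at most $C(B/n)^{2s_2/(2s_2+d)}$ on $\mathcal P(s_2,B)$.
\end{enumerate}
\end{theorem}

Both rates in (iii) are polynomially smaller than the bound in (i). For example, take $d=1$, $s_1=1/2$, $s_2=2$, and $b=3/8$. Hold-out validation has risk $O(n^{-1/2})$, while every weighted-attention Transformer has risk at least $n^{-5/16-o(1)}$.

The distribution $\Pi$ does not depend on the learner. The bound therefore holds even after unlimited pretraining on $\Pi$ itself with exact optimization. By conditional independence, the weights in these tasks do not change the regression function. The loss arises because they conceal the number of observations.

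The next theorem fixes the moment bound and a finite list of possible targets, and lets the learner know both.

\begin{theorem}[Selection]\label{thm:select}
Let $n\ge2400$, and let $K$ be an integer with $2\le K\le e^n$. Let $k_*$ be the smallest positive integer $k$ with $(en/k)^k\ge K$. With suprema over classes of at most $K$ functions into $[-1,1]$,
\begin{equation}\label{eq:select}
\sup_{\Gg}R_n^{\rm mer}(\Gg)\asymp
\min\left\{\frac{K^{1/(p-1)}}{n},\ \Bigl(\frac{k_*}{n}\Bigr)^{1-1/p}\right\},
\qquad
\sup_{\Gg}R_n^{\rm all}(\Gg)\asymp\frac{\log K}{n}.
\end{equation}
Weighted least squares attains the first rate, and robust selection attains the second. The lower bounds hold on average over distributions of spike tasks.
\end{theorem}

For $K\le n^{1-1/p}$, the first rate is $K^{1/(p-1)}/n$. A logarithmic dependence on $K$ thus becomes polynomial for every finite $p$. The theorem also shows that, in the worst case, no weighted-attention Transformer improves on weighted least squares by more than a constant. Trimming the weights beforehand does not close the gap.

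\begin{corollary}[Trimming]\label{cor:trim}
For all sufficiently large $n$, there is a class $\Gg$ of at most $n$ functions with the following property. Every learner that trims at a deterministic level $\tau\ge1$ and then applies a merging learner has worst-case risk at least $cn^{-(2p-2)/(2p-1)}$ over $\mathcal Q(\Gg)$.
\end{corollary}

A separation also occurs on a standard function class.

\begin{theorem}[Bounded variation]\label{thm:bv}
Let $d=1$, and let $\mathcal V$ contain the functions $[0,1]\to[-1,1]$ of total variation at most one. Then, as $n\to\infty$,
\[
R_n^{\rm mer}(\mathcal V)\asymp n^{-2/3}+n^{-(1-1/p)},\qquad R_n^{\rm all}(\mathcal V)\asymp n^{-2/3}.
\]
\end{theorem}

At $p=2$, merging learners have the rate $n^{-1/2}$ of linear smoothers. The usual advantage of nonlinear methods on this class is lost entirely.

Finally, we consider the training objective. Here we replace Assumptions~1--3 by conditions of \citet{xia}:
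\begin{equation}\label{eq:xia}
|Y|\le B_Y,\qquad 0<W\le B_W,\qquad \E_P(W\mid X)\ge B_a^{-1},\qquad \frac{d\Pi^{\rm eval}}{d\Pi^{\rm train}}\le\kappa .
\end{equation}
For a task from $\Pi^{\rm train}$ with $m$ independent queries, their population loss is
\[
L_m(f)=\E\,\frac{\sum_{j=1}^mW_j^Q\{f(\Dd_n,X_j^Q)-Y_j^Q\}^2}{\sum_{j=1}^mW_j^Q}.
\]
Let $\Ff$ be any class of learners with values in $[-B_Y,B_Y]$. Put $\Delta(f)=L_m(f)-\inf_{\Ff}L_m$. For a pretrained model, $\Delta$ collects the errors from optimization and from using finitely many tasks.

\begin{theorem}[Number of queries]\label{thm:query}
Under \eqref{eq:xia}, every $f\in\Ff$ satisfies
\[
\Risk_n(f,\Pi^{\rm eval})\le\kappa\Bigl\{3\inf_{g\in\Ff}\Risk_n(g,\Pi^{\rm train})+2\Delta(f)+Cm^{-2}\Bigr\}.
\]
Conversely, there is a task $P$ with uniform $X$, $m_P=0$, $|Y|=1$, and $W\in\{1,2\}$ with the following property. If $\Pi^{\rm train}=\delta_P$ and $\Ff$ contains the constants in $[-1,1]$, then every $f\in\Ff$ satisfies $\Risk_n(f,P)\ge(72m^2)^{-1}-\Delta(f)$.
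\end{theorem}

Suppose that the infimum and $\Delta(f)$ are $O(n^{-2s/(2s+d)})$. Then $m\gtrsim n^{s/(2s+d)}$ is sufficient for the minimax rate, and it is necessary in the worst case. Corollary~3.1 of \citet{xia} asks for $m\ge n^{2s/(2s+d)}$.

\section{Discussion}\label{sec:disc}

The cost of weighted attention comes from ties and large weights together. Without tied rows, $\bar\mu_n$ determines the context up to order and a common scale of the weights. With a fixed bound on the weights, weighted least squares attains the selection rate $(\log K)/n$, by Lemma~\ref{lem:bounded}. Our results are thus consistent with the theorem of \citet{xia}, and they limit its extensions.

Exact ties are not needed to defeat a fixed network that is continuous in the covariates. The targets of the resampled and spike tasks are constant near each support point. Replace $X$ by $X+\delta U$, with $U$ independent and uniform on $[0,1]^d$. By Fatou's lemma, the lower bounds for those tasks persist with half the constant for small $\delta$. The covariates then have a density, but $\delta$ depends on the network.

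The missing information is easy to supply. If $W_i$ is also an input column, the weighted measure of the triples $(X_i,Y_i,W_i)$ and $n$ determine the context up to order. Row identifiers and preprocessing based on unweighted counts also take a model outside our class, so we make no claim about implementations that use them. The upper bounds in Theorems~\ref{thm:adapt}--\ref{thm:bv} use conventional estimators. Realizing them with small Transformers, and closing the logarithmic gap in Theorem~\ref{thm:adapt}, remain open.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminary results}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Suppose that the state of context row $i$ is $H(X_i,Y_i)$, where the function $H$ is determined by $n$ and $\bar\mu_n$. This holds initially and is preserved by row-wise operations. Keys and values then have the form $k(X_i,Y_i)$ and $v(X_i,Y_i)$. Hence \eqref{eq:att} equals $\int e^{q^\top k}v\,d\bar\mu_n/\int e^{q^\top k}\,d\bar\mu_n$, and attention preserves the property too. The same induction shows that the query state depends only on its covariates, $n$, and $\bar\mu_n$.
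\end{proof}

We prove the lower bounds for learners that may use the unnormalized measure $\mu_n$. Conditioning on their independent randomness, we may take them to be deterministic. Let $\mu^\nu=\sum w\,\delta_{(x,y)}$, where the sum is over a Poisson process with intensity $\nu$.

\begin{lemma}\label{lem:pad}
Fix $\nu$ with $|\nu|\le\gamma n$. The law of $\mu_n$ under \eqref{eq:pad}, averaged over $\omega$, is within total variation distance $3\gamma$ of the law of $\mu^\nu+n\omega'\delta_{(x_0,0)}$. Here $\omega'$ is an independent copy of $\omega$.
\end{lemma}

\begin{proof}
Let $I$ be the number of informative rows. Given those rows, the padding has mass $(n-I)\omega$. Since $\log_2\omega$ is uniform, the distance between its law and that of $n\omega'$ is $\min\{1,-\log_2(1-I/n)\}\le2I/n$. This has mean at most $2\gamma$. Next, $I$ is binomial, and $d_{\rm TV}\{\operatorname{Bin}(n,u),\Poi(nu)\}\le u$ \citep{barbour}. Given their number, the informative rows are independent draws from $\nu/|\nu|$ in both experiments. Replacing $I$ by a Poisson variable therefore costs at most $\gamma$.
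\end{proof}

For the upper bounds, suppose Assumption~1 holds. For a function $f$ into $[-1,1]$, put
\[
r_f=\E[W\{f(X)-m_P(X)\}^2],\qquad
Z^f=W\bigl[\{Y-m_P(X)\}^2-\{Y-f(X)\}^2\bigr].
\]
Since $\E[W\{Y-m_P(X)\}\mid X]=0$ and $\E W\ge1$,
\begin{equation}\label{eq:Z}
\E Z^f=-r_f,\qquad |Z^f|\le4W\min\{1,|f(X)-m_P(X)|\},\qquad \|f-m_P\|_P^2\le r_f .
\end{equation}
We repeatedly use the following consequence of Jensen's inequality, valid for $\alpha>0$:
\begin{equation}\label{eq:max}
\E e^{\alpha U_j}\le1\ \text{ for all }j\le K\quad\Longrightarrow\quad \E\max_jU_j\le(\log K)/\alpha .
\end{equation}

\begin{lemma}\label{lem:bounded}
Under Assumptions~1 and~2, weighted least squares over a class $\Gg$ of $K$ functions has risk at most $2\min_{g\in\Gg}\|g-m_P\|_P^2+64B(\log K)/n$.
\end{lemma}

\begin{proof}
Take $\alpha=1/(32B)$. By \eqref{eq:Z}, $|\alpha Z^f|\le1$ and $\E(Z^f)^2\le16Br_f$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\E e^{\alpha Z^f}\le e^{-\alpha r_f/2}$. Thus \eqref{eq:max} yields
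\[
\E\max_{f\in\Gg}\Bigl(\sum_iZ_i^f+nr_f/2\Bigr)\le32B\log K .
\]
The minimizer $\hat f$ satisfies $\sum_iZ_i^{\hat f}\ge\sum_iZ_i^g$ for each $g\in\Gg$. Hence $n\E r_{\hat f}/2\le nr_g+32B\log K$. Divide by $n\E W/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}

\paragraph{Upper bounds.} The class $\Hh^s$ has a uniform $\varepsilon$-net with log-cardinality at most $C\varepsilon^{-d/s}$ \citep{kolmogorov}. Take $\varepsilon=(B/n)^{s/(2s+d)}$. By Lemma~\ref{lem:bounded}, weighted least squares over this net has risk at most $C(B/n)^{2s/(2s+d)}$ on $\mathcal P(s,B)$. The union $\Hh^{s_1}\cup\Hh^{s_2}$ satisfies the entropy bound with $s=s_1$, which proves (ii).

For (iii), fit the estimators for $(s_1,2)$ and $(s_2,B)$ on the first half of the rows. Apply Lemma~\ref{lem:bounded} on the second half with $K=2$. The remainder is $O(1/n)$ on the first family and $O(B/n)$ on the second.

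\paragraph{Construction for (i).} Write $s=s_1$. For a small constant $c_1>0$, put
\[
\lambda=\frac B2,\qquad q=\left\lfloor\Bigl(\frac{c_1n}{B\log n}\Bigr)^{1/(2s+d)}\right\rfloor,\qquad J=q^d,\qquad N=\frac{\gamma n}{4J\lambda}.
\]
Then $q\to\infty$ and
\begin{equation}\label{eq:N}
N\ge\frac{\gamma}{2c_1}\,q^{2s}\log n,\qquad
\frac1N\asymp(B/n)^{2s/(2s+d)}(\log n)^{-d/(2s+d)}.
\end{equation}
Let $x_1,\dots,x_J$ be the centers of the subcubes of side $1/q$.

Let $\nu_0$ give intensity $N$ to each pair $(x_j,\pm1)$, with weights distributed as $\Poi(\lambda)$ conditioned on $[1,B]$. Then $|\nu_0|\le\gamma n$ and the target is zero. Hence $P_{\nu_0,\omega}\in\mathcal P(s_2,B)$.

Next draw independent counts $N_j^\pm\sim\Poi(N)$. Let $\nu_1$ give intensity $\lambda N_j^\pm$ to $(x_j,\pm1,1)$. Let $G$ be the event
\[
\max_{j,\pm}|N_j^\pm-N|\le4\sqrt{N\log n},\qquad \frac1J\sum_j(N_j^+-N_j^-)^2\ge N .
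\]
We claim that $\Pp(G)\to1$. For the first condition, use $N/\log n\to\infty$, a union bound over $2J\le2n$ counts, and
\begin{equation}\label{eq:poi}
\Pp\{|\Poi(a)-a|\ge u\}\le2\exp[-u^2/\{2(a+u)\}].
\end{equation}
For the second, use Chebyshev's inequality. The summands are independent, with mean $2N$ and variance $O(N^2)$.

On $G$, all counts lie in $[N/2,3N/2]$ for large $n$, so $|\nu_1|\le\gamma n$. The target at $x_j$ is $u_j=(N_j^+-N_j^-)/(N_j^++N_j^-)$. By \eqref{eq:N},
\begin{equation}\label{eq:u}
\max_j|u_j|\le8\sqrt{\frac{\log n}N}\le8\sqrt{\frac{2c_1}\gamma}\,q^{-s},\qquad \frac1J\sum_ju_j^2\ge\frac1{9N}.
\end{equation}
Let $\phi$ be smooth, compactly supported in $(-1/2,1/2)^d$, and equal to one near zero. The function $\sum_ju_j\phi\{q(x-x_j)\}$ is a version of the target. Its terms have disjoint supports, so it lies in $\Hh^s$ when $c_1$ is small. Thus $P_{\nu_1,\omega}\in\mathcal P(s_1,2)$ on $G$.

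Let $\Pi_0$ be the law of $P_{\nu_0,\omega}$, and let $\Pi_1$ be the law of $P_{\nu_1,\omega}$ given $G$. Put $\Pi=(\Pi_0+\Pi_1)/2$. In all these tasks, $W$ is independent of $Y$ given $X$.

\paragraph{Indistinguishability.} Ignore for a moment the conditioning on $[1,B]$ and on $G$. Under $\mu^{\nu_0}$, the mass at $(x_j,\pm1)$ is a sum of a $\Poi(N)$ number of independent $\Poi(\lambda)$ variables. Under $\mu^{\nu_1}$, it is $\Poi(\lambda N_j^\pm)$ with $N_j^\pm\sim\Poi(N)$. These laws are identical, and in both cases the masses are independent.

Conditioning the weights changes the first law by at most $2ne^{-\lambda/4}=o(1)$, by \eqref{eq:poi}. Conditioning on $G$ changes the second by $o(1)$. By Lemma~\ref{lem:pad}, the laws of $\mu_n$ under $\Pi_0$ and $\Pi_1$ are within distance $6\gamma+o(1)\le1/2$.

\paragraph{Risk.} For large $n$, every task above has $\E W\le3$ and $\E(W\ind\{X=x_j\})\ge N\lambda/n=\gamma/(4J)$. Therefore
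\[
\|g\|_P^2\ge\frac{\gamma}{12J}\sum_jg(x_j)^2 .
\]
Let $F$ be the event $J^{-1}\sum_jf(\Dd_n,x_j)^2<1/(36N)$, which depends only on $\mu_n$. Under $\Pi_0$, the loss on $F^c$ is at least $\gamma/(432N)$. Under $\Pi_1$, the same holds on $F$, by \eqref{eq:u} and the triangle inequality. These two probabilities sum to at least $1/2$. Hence $\Risk_n(f,\Pi)\ge c/N$, and \eqref{eq:N} proves (i). \qed

\section{Proofs of Theorem~\ref{thm:select} and Corollary~\ref{cor:trim}}

\begin{lemma}\label{lem:spike}
Under \eqref{eq:spike}, the spike tasks satisfy Assumptions~1 and~3. Every learner based on $n$ and $\mu_n$ has $\Risk_n(f,\Pi_{k,J,\lambda})\ge k\lambda/(4800n)$. If $\lambda=1$, this holds for all learners.
\end{lemma}

\begin{proof}
Each block has intensity at most $J\lambda+\lambda+2\le4J\lambda$, so $|\nu|\le\gamma n$. At a point $x_{lj}$ that is not a spike,
\[
\E(W^p\mid X=x_{lj})\le1+\frac{2(2\lambda)^p}{J\lambda}\le1+2^{p+1}\le3^p .
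\]
At the other support points, $W\le2$. This proves Assumption~3 and gives $\E W\le3$.

Fix a block $l$, and first consider the Poisson experiment of Lemma~\ref{lem:pad}. Let $Q_0$ and $Q_1$ be the laws of the restriction of $\mu^\nu$ to this block, given $\sigma_l=0$ and $\sigma_l=1$. Define a third law $Q$ as follows. The masses at the points $(x_{lj},0)$ are independent $\Poi(\lambda)$ variables. There is exactly one further atom, at $(x_{lj},1)$ for a uniform $j$, and its mass has the law of $t_l$.

If $\sigma_l=0$, rows with nonzero response have total intensity two. With probability $e^{-2}$, there is exactly one such row and its response is $1$. Hence $Q_0\ge e^{-2}Q$.

If $\sigma_l=1$, then with probability at least $e^{-2}$ there is no nonzero response away from the spike. Independently, the mass at $(x_{lj_l},1)$ is $\Poi(\lambda)$. It lies in $[1,2\lambda-1]$ with probability at least $1/3$, directly for $\lambda=1$ and by Chebyshev's inequality for $\lambda\ge2$. Hence $Q_1\ge(e^{-2}/3)Q$.

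The other blocks and the padding are independent of block $l$ and its bit. Every test of $\sigma_l$ therefore errs with probability at least $e^{-2}/6$. By Lemma~\ref{lem:pad}, every test based on $\mu_n$ errs with probability at least $e^{-2}/6-3\gamma>1/100$.

Apply this to the test $\ind\{\max_jf(\Dd_n,x_{lj})\ge1/4\}$. When it errs, the prediction is off by at least $1/4$ at some $x_{lj}$. Since $\E(W\ind\{X=x_{lj}\})\ge\lambda/n$, that point contributes at least $\lambda/(48n)$ to the loss. Summing over the blocks proves the bound.

If $\lambda=1$, all informative rows have weight one. Then $n$ and $\mu_n$ determine these rows, the number of padding rows, and the weight of the padding rows. A random ordering reproduces the law of the full context, so the bound covers all learners.
\end{proof}

\paragraph{Lower bounds in \eqref{eq:select}.} For unrestricted learners, take $\lambda=J=1$ and $k=\min\{\lfloor\log_2K\rfloor,\lfloor\gamma n/4\rfloor\}$. Then $k\ge c\log K$.

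For merging learners, take $J=\lceil\lambda^{p-1}\rceil$. Condition \eqref{eq:spike} then follows from $8k\lambda^p\le\gamma n$, and we also need $(J+1)^k\le K$. If $k_*=1$, choose
\[
k=1,\qquad\lambda=\bigl\lfloor\min\{(K-1)^{1/(p-1)},(\gamma n/8)^{1/p}\}\bigr\rfloor\ge1 .
\]
If $k_*\ge2$, choose
\[
k=\min\{k_*-1,\lfloor\gamma n/8\rfloor\},\qquad\lambda=\lfloor\{\gamma n/(8k)\}^{1/p}\rfloor\ge1 .
\]
In the second case, $k\ge ck_*$ because $k_*\le n$. Also $J+1\le3\lambda^p\le n/k$, so $(J+1)^k<K$ by the minimality of $k_*$. In both cases, $k\lambda/n$ is at least a constant times the minimum in \eqref{eq:select}. Apply Lemma~\ref{lem:spike}.

\paragraph{First upper bound for weighted least squares.} By \eqref{eq:Z} and Assumption~3,
\begin{equation}\label{eq:mom}
\E(Z^f)^2\le vr_f,\qquad \E|Z^f|^p\le(4A)^pr_f,\qquad v=16A^2 .
\end{equation}
Since $m_P\in\Gg$, the minimizer satisfies $\sum_iZ_i^{\hat f}\ge0$. For independent copies $\zeta_i$ of a centered variable $\zeta$, the Fuk--Nagaev inequality \citep{nagaev} states that
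\[
\Pp\Bigl(\sum_{i\le n}\zeta_i\ge u\Bigr)\le C_pn\E|\zeta|^pu^{-p}+\exp\{-c_pu^2/(n\E\zeta^2)\}.
\]
Taking $u=nr_f$ gives $\Pp(\hat f=f)\le C(nr_f)^{1-p}$. With $r_0=K^{1/(p-1)}/n$, it follows that
\[
\E r_{\hat f}\le r_0+C\sum_{f:\,r_f>r_0}r_f(nr_f)^{1-p}\le r_0+CKr_0(nr_0)^{1-p}=(1+C)r_0 .
\]

\paragraph{Second upper bound for weighted least squares.} Put $\tau=(n/k_*)^{1/p}$ and $r_1=\tau^{1-p}=(k_*/n)^{1-1/p}$. Let $\tilde Z^f=Z^f\ind\{W\le\tau\}$. Since $\E(W\ind\{W>\tau\})\le A^pr_1$, we have
\[
|\tilde Z^f|\le4\tau,\qquad \E\tilde Z^f\le-r_f+4A^pr_1 .
\]
Take $\alpha=\log(e\tau)/(ev\tau)$. Then $e^{4\alpha\tau}\le\sqrt{e\tau}$, so $\alpha ve^{4\alpha\tau}\le1$. Using $e^u\le1+u+u^2e^{|u|}/2$ and \eqref{eq:mom}, we obtain
\[
\E e^{\alpha\tilde Z^f}\le\exp\{\alpha(-r_f/2+4A^pr_1)\}.
\]
Also $0\le\sum_i\tilde Z_i^{\hat f}+4\sum_iW_i\ind\{W_i>\tau\}$. Thus \eqref{eq:max} gives
\[
n\E r_{\hat f}/2\le8A^pnr_1+(\log K)/\alpha .
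\]
Finally, $\log K\le k_*\log(e\tau^p)\le pk_*\log(e\tau)$ and $k_*\tau=nr_1$. Hence $\E r_{\hat f}\le Cr_1$.

\paragraph{Robust selection.} Take $\alpha=1/(2v)$ in \eqref{eq:robust}. Since $e^{\psi(u)}\le1+u+u^2$ for all real $u$, \eqref{eq:mom} gives $\E\exp\{T(m_P,f)+n\alpha r_f/2\}\le1$. By \eqref{eq:max}, the variable $\Xi=\max_f\{T(m_P,f)+n\alpha r_f/2\}$ has mean at most $\log K$. The antisymmetry of $T$ and the definition of $\hat f$ give
\[
n\alpha r_{\hat f}/2-\Xi\le T(\hat f,m_P)\le\max_gT(\hat f,g)\le\max_gT(m_P,g)\le\Xi .
\]
Therefore $\E r_{\hat f}\le8v(\log K)/n$, which completes the proof of Theorem~\ref{thm:select}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:trim}]
Take $k=1$, $\lambda=\lfloor n^{1/(2p-1)}\rfloor$, and $J=\lceil\lambda^{p-1}\rceil$. Then \eqref{eq:spike} holds for large $n$. If $\tau\ge2\lambda$, trimming does not change the spike tasks, and Lemma~\ref{lem:spike} gives risk at least $c\lambda/n$.

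For $\tau<2\lambda$, consider a task with constant $X$. Let $(Y,W)$ equal $(1,4\lambda)$ and $(-1,2\lambda)$ with probability $(4\lambda)^{-p}$ each, and $(0,1)$ otherwise. Reverse the sign of $Y$ to obtain a second task. Both satisfy $\E W^p\le3$, and their targets differ by at least $c\lambda^{1-p}$. Their trimmed contexts have the same law, so one of them has risk at least $c\lambda^{2-2p}$.

Both bounds have order $n^{-(2p-2)/(2p-1)}$. Let $\Gg$ consist of the $J+3\le n$ targets used.
\end{proof}

\section{Proof of Theorem~\ref{thm:bv}}

\begin{lemma}\label{lem:tv}
Let $\sigma,\tau\ge1$, and let $\epsilon_1,\dots,\epsilon_n$ be independent and centered, with $|\epsilon_i|\le\sigma\tau$ and $\E\epsilon_i^2\le\sigma^2$. Then
\[
\E\sup_g\sum_i(2\epsilon_ig_i-g_i^2/2)\le C\sigma^2(n/\tau^2+\tau),
\]
where the supremum is over vectors with $\max_i|g_i|\le2$ and $\sum_i|g_{i+1}-g_i|\le2$.
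\end{lemma}

\begin{proof}
Extend both sequences by zeros so that $n$ is a power of two. The variation of $g$ is then at most four. For a dyadic interval $I$, let $S_I=\sum_{i\in I}\epsilon_i$, and let $D_I$ be the largest absolute sum over an initial segment of $I$. Starting from the whole index set, bisect $I$ whenever $D_I>8\sigma\tau$. Singletons are never split. Call the final intervals leaves.

Let $\bar g_I$ be the mean of $g$ on a leaf $I$. Summation by parts bounds $\sum_{i\in I}\epsilon_i(g_i-\bar g_I)$ by $2D_I$ times the variation of $g$ on $I$. Also $2S_I\bar g_I-\sum_{i\in I}g_i^2/2\le2S_I^2/|I|$. The supremum is therefore at most
\[
128\sigma\tau+2\sum_{\text{leaves }I}S_I^2/|I| .
\]
The root and the dyadic intervals of length at least $\tau^2$ number at most $1+2n/\tau^2$. Each has $\E S_I^2/|I|\le\sigma^2$.

Any other leaf has length $\ell<\tau^2$ and satisfies $|S_I|\le8\sigma\tau$, and its parent was split. We use Bennett's inequality \citep{bennett}, in the maximal form given by Doob's inequality. For independent centered summands bounded by $a$, with total variance at most $V$, the largest absolute partial sum exceeds $u$ with probability at most $2\{eV/(ua)\}^{u/a}$. A given interval of length $2\ell$ is thus split with probability at most $2(\ell/\tau^2)^8$. Summing over dyadic lengths, the expected contribution of these leaves is at most
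\[
\sum_{\ell<\tau^2}\frac n\ell\cdot\frac{64\sigma^2\tau^2}{\ell}\cdot2\Bigl(\frac\ell{\tau^2}\Bigr)^8\le\frac{C\sigma^2n}{\tau^2}.\qedhere
\]
\end{proof}

\paragraph{Lower bounds.} The bound $cn^{-2/3}$ holds for all learners on the subclass with unit weights, uniform $X$, binary responses, and Lipschitz targets \citep{stone}. For merging learners, apply Lemma~\ref{lem:spike} with $k=1$, $\lambda=\lfloor(\gamma n/8)^{1/p}\rfloor$, and $J=\lceil\lambda^{p-1}\rceil$. The targets belong to $\mathcal V$, and the risk is at least $cn^{-(1-1/p)}$.

\paragraph{Error at the design points.} Let $\hat f$ be weighted least squares over $\mathcal V$, with or without trimming at a level $\tau\ge1$. The fitted values exist and are unique, and we extend them as a step function. Put
\[
g=\hat f-m_P,\qquad \xi=Y-m_P(X),\qquad \beta(X)=\E\{\min(W,\tau)\xi\mid X\}.
\]
Since $\E(W\xi\mid X)=0$, we have $|\beta|\le2A^2/\tau$. Condition on the covariates and sort them. The variables $\epsilon_i=\min(W_i,\tau)\xi_i-\beta(X_i)$ then satisfy Lemma~\ref{lem:tv} with $\sigma=2A$.

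Let $W_i'\ge1$ be the weights used in the fit, and write $g_i=g(X_i)$. Optimality gives $\sum_ig_i^2\le\sum_iW_i'g_i^2\le2\sum_iW_i'\xi_ig_i$. Using $2\beta g\le g^2/4+4\beta^2$, we obtain
\[
\frac14\sum_ig_i^2\le\sum_i(2\epsilon_ig_i-g_i^2/2)+\frac{16A^4n}{\tau^2}+8\sum_i(W_i'-\tau)_+ .
\]
With trimming, the last sum vanishes, and $\tau=n^{1/3}$ gives $n^{-1}\E\sum_ig_i^2\le Cn^{-2/3}$. Without trimming, that sum has mean at most $A^pn\tau^{1-p}$. Taking $\tau=n^{1/\min(p,3)}$ in the analysis then gives $n^{-1}\E\sum_ig_i^2\le C(n^{-2/3}+n^{-(1-1/p)})$.

\paragraph{Population error.} Represent $X_i=F^{-1}(U_i)$, where $F^{-1}$ is the quantile function of $X$ and the $U_i$ are uniform. Divide $(0,1)$ into $q=\lceil n^{2/3}\rceil$ equal cells. By Chernoff's bound, each cell contains at least $n/(2q)$ of the $U_i$, except with probability at most $qe^{-n/(8q)}$.

The function $h=g^2\circ F^{-1}$ is bounded by four and has variation at most eight. On each cell, bound $h$ by its infimum plus its oscillation. Outside the exceptional event, this gives
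\[
\int_0^1h\le\frac2n\sum_ig_i^2+\frac8q .
\]
Since $\|g\|_P^2\le A\int_0^1h$, both upper bounds follow. \qed

\section{Proof of Theorem~\ref{thm:query}}

Fix a task. Let $S$ be a sum of $m-1$ independent weights, and define $\rho(w)=\E\{mw/(w+S)\}$. The queries are exchangeable, so the loss on this task is $\E[\rho(W)\{f(\Dd_n,X)-Y\}^2]$, and $\E\rho(W)=1$.

\paragraph{Upper bound.} Put $a=\E W\in[B_a^{-1},B_W]$ and $V=(w+S)/m$. The identity
\[
\frac1V=\frac1a-\frac{V-a}{a^2}+\frac{(V-a)^2}{a^2V}
\]
gives
\[
\rho(w)-\frac wa=-\frac{w(w-a)}{ma^2}+\frac1{a^2}\E\Bigl\{(V-a)^2\frac wV\Bigr\}.
\]
On $\{V\ge a/2\}$, we have $w/V\le2B_W/a$. On the complement, $w/V\le m$ and $(V-a)^2\le4(V-a)^4/a^2$. Boundedness of the weights gives $\E(V-a)^2\le C/m$ and $\E(V-a)^4\le C/m^2$. Hence $|\rho(w)-w/a|\le C/m$ for all $w\in(0,B_W]$.

Let $L_*$ be the population loss of the oracle that predicts $m_P$ on each task. Write $g=f-m_P$ and $\xi=Y-m_P(X)$. Averaging also over $P\sim\Pi^{\rm train}$,
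\[
L_m(f)-L_*=\E\{\rho(W)(g^2-2\xi g)\}.
\]
Replacing $\rho(W)$ by $W/a$ turns the right side into $R=\Risk_n(f,\Pi^{\rm train})$. Since $\E g^2\le B_aB_WR$,
\[
|L_m(f)-L_*-R|\le\frac Cm\E|g|\le\frac{C}m\sqrt R\le\frac R2+\frac{C}{m^2}.
\]
Apply this to $f$ and to an arbitrary competitor in $\Ff$, and use $\Risk_n(f,\Pi^{\rm eval})\le\kappa R$. This proves the upper bound.

\paragraph{Lower bound.} Let $X$ be uniform. Independently, let $(Y,W)=(1,2)$ with probability $1/3$ and $(Y,W)=(-1,1)$ otherwise. Then $m_P=0$. Since $S+2\le2m$,
\[
\theta:=\E\{\rho(W)Y\}=-\frac{2m}3\,\E\frac1{(S+1)(S+2)}\le-\frac1{6m},
\]
and $|\theta|\le1$. We have $L_m(f)=\E(f-\theta)^2+1-\theta^2$, so $\Delta(f)=\E(f-\theta)^2$. Therefore
\[
\Risk_n(f,P)=\E f^2\ge\frac{\theta^2}2-\Delta(f)\ge\frac1{72m^2}-\Delta(f).
\]
\qed

\end{document}
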